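# On the inconsistency of spike and slab mixtures for curves rougher or smoother than a Gaussian slab of finite smoothness

Claude

*Autonomous unpublished manuscript*

## Summary

Spike and slab nonparametric mixtures are used to identify the curves that follow a known template and to cluster the others. We study the posterior partition as the number $n$ of curves grows. The curves are observed in white noise of known level, the slab is a Gaussian process with polynomially decaying eigenvalues, and the population consists of the template and finitely many other shapes. The results cover Dirichlet and Pitman–Yor processes and mixtures of finite mixtures. They depend on how the smoothness $\alpha$ of the shapes compares with the smoothness $\beta$ of the slab, under a regularity and non-cancellation condition on the coefficients of the shapes. If $\alpha<\beta$, the posterior mass of the spike tends to zero, however common the template is. If $\alpha>\beta$, the proportion of pairs of curves sharing a slab cluster is of exact order $n^{-\gamma}$, where $\gamma=\min\{2(\alpha-\beta)/(2\alpha+1),\,1/(4\beta+3)\}$. This fragmentation also occurs without a spike, even in a homogeneous population. If $\alpha=\beta$, the limiting co-clustering proportions solve an explicit variational problem. For shapes drawn from Gaussian processes of equal smoothness and unequal amplitudes, a hyperprior on the scale and smoothness of the slab does not prevent groups from splitting.

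*Some key words:* Bayesian nonparametric inference; Clustering; Functional data; Gaussian process; Pitman–Yor process; Posterior inconsistency; Spike and slab base measure.

## 1. Introduction

Mixtures whose base measure is a Gaussian process are a standard Bayesian model for samples of curves and surfaces (Gelfand et al., 2005). When most curves are expected to follow a known template, the prior can be given an atom there. Scarpa & Dunson (2009) mixed a parametric component with a functional Dirichlet process. Canale et al. (2017) placed the atom inside the base measure of a Pitman–Yor process and derived the resulting partition and predictive distributions; see also Canale et al. (2023). Their template is the biphasic temperature curve of a healthy menstrual cycle, and their analysis reports which cycles belong to the spike and how the others are grouped. Their simulations indicate that the spike improves classification.

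The present paper asks whether these outputs approach the truth as more curves are collected. We take a favourable setting: the noise model is correct, there are finitely many true shapes, and one of them is exactly the template. The answer is nevertheless negative when the smoothness of the slab does not match that of the shapes. One rough abnormal shape, however rare, can empty the spike, so that almost all regular curves are classified as abnormal. Smooth shapes cause the abnormal curves to be scattered over polynomially many clusters.

Both failures have the same cause. If a group is represented by $k$ nearby atoms, the data determine their average much more precisely than their differences (Chen, 1995). The prior variance of that average is $1/k$ times the variance of the slab, so the partition acts as a smoothing parameter. The posterior lowers the variance by splitting a group, and raises it by replacing the spike with an atom from the slab. For the slabs considered here, the resulting gain in marginal likelihood is exponential in a power of $n$ and outweighs the prior on partitions.

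In a fixed finite dimension the known failures are milder. Dirichlet and Pitman–Yor mixtures are inconsistent for the number of components (Miller & Harrison, 2014), but in Dirichlet location mixtures the superfluous components have vanishing total weight (Ascolani, 2026). Consistency can be restored, under conditions, by a prior on the concentration parameter (Ascolani et al., 2023) or on the number of components (Nobile, 1994; Guha et al., 2021). The latter remedy can fail when the kernel is misspecified (Cai et al., 2021), whereas our kernel is correct.

The closest negative result is that of Chandra et al. (2023), who obtain degenerate partitions when the dimension diverges with $n$ fixed. Here the model is fixed, each curve carries finite information, and $n$ diverges. For functional data, Suarez & Ghosal (2016) study clustering as the noise vanishes, and Delaigle & Meister (2021) estimate the mixture density under the sampling model used here. Our variational criterion is a matrix analogue of the marginal likelihood criterion studied by Szabó et al. (2013) for scaling a Gaussian prior on a single curve.

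## 2. Some preliminaries on functional mixtures

Subtract the template from every curve, scale the noise to unit level and expand in the eigenbasis of the slab. The observations $X^{(n)}=(X_1,\ldots,X_n)$ are then sequences
$$
X_{ij}=f_{ij}+\varepsilon_{ij}\quad(j\geqslant1),\qquad f_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P=w_0\delta_0+\sum_{r\geqslant1}w_r\delta_{\xi_r}, \tag{1}
$$
where the $\varepsilon_{ij}$ are independent standard normal variables. The atoms $\xi_r\in\ell^2$ are independent of each other and of the weights, with law $P^*=\bigotimes_j\mathcal N(\mu_j,\lambda_j)$. We assume that $\lambda_j>0$ and
$$
j^{\rho}\lambda_j\to\kappa\in(0,\infty),\qquad\rho=2\beta+1>1,\qquad\sum_j\mu_j^2/\lambda_j<\infty. \tag{2}
$$
Brownian motion has $\beta=1/2$. The last requirement says that the slab mean and the template differ by an element of the Cameron–Martin space. Only one property of the weights is needed, and it is assumed throughout.

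**Condition 1.** There is a constant $C$ such that, for all $k\geqslant1$, all $\epsilon\in(0,1/2]$ and every probability vector $(q_0,\ldots,q_k)$,
$$
\mathrm{pr}\{w_r\geqslant(1-\epsilon)q_r,\ r=0,\ldots,k\}\geqslant\exp\{-Ck\log(k/\epsilon)\}.
$$

**Proposition 1.** *Let $\sigma\in[0,1)$ and $\theta>-\sigma$. Condition 1 holds for*

(i) *the inner model $\tilde P\sim\mathrm{PY}\{\sigma,\theta;\zeta\delta_0+(1-\zeta)P^*\}$, with $\zeta\in(0,1)$ fixed or random;*

(ii) *the outer model $\tilde P=\zeta\delta_0+(1-\zeta)\tilde Q$, with $\tilde Q\sim\mathrm{PY}(\sigma,\theta;P^*)$ and an independent beta prior on $\zeta$;*

(iii) *a mixture of finite mixtures having $k$ slab atoms with probability at least $\exp\{-C\log(k+1)\,k\}$, and symmetric Dirichlet weights with a fixed parameter.*

*The corresponding models without a spike satisfy the condition for vectors with $q_0=0$.*

The data are generated from (1) with $\tilde P$ replaced by
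$$
G_0=\sum_{h=0}^H\omega_h\delta_{g_h},\qquad g_0=0,
$$
where $H\geqslant1$, all $\omega_h>0$ and the $g_h\in\ell^2$ are distinct. We write $\mathrm{pr}_0$ and $E_0$ for this law, and $\mathrm{pr}$ and $E$ for the joint law of the Bayesian model. We say that $T_n\to0$ *a posteriori* if $\mathrm{pr}(|T_n|>\delta\mid X^{(n)})\to0$ in $\mathrm{pr}_0$-probability for every $\delta>0$.

Fix $J_0$ such that the $g_h$ are distinct in their first $J_0$ coordinates. Let $\mathcal V_h$ be the set of curves nearest to $g_h$ in those coordinates, with ties broken by index. Let $n_0$ curves be allocated to the spike and $n_r$ to $\xi_r$, and put
$$
S_h=\sum_{r\geqslant1:\ \xi_r\in\mathcal V_h}(n_r/n)^2,\qquad S=(S_0,\ldots,S_H),\qquad S_+=\sum_hS_h .
$$
Thus $S_+$ is the proportion of ordered pairs of curves sharing a slab cluster. A partition with the correct cluster sizes has $n_0/n\to\omega_0$ and $S\to(0,\omega_1^2,\ldots,\omega_H^2)$.

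**Proposition 2.** *A posteriori, each finite-dimensional marginal of $\tilde P$ converges weakly to that of $G_0$, the proportion of the $f_i$ lying in $\mathcal V_h$ tends to $\omega_h$, and $n_0/n-w_0\to0$.*

In particular, $S$ approaches the box $\mathcal S=\prod_{h=0}^H[0,\omega_h^2]$ and, a posteriori,
$$
n_0/n+S_0^{1/2}\leqslant\omega_0+o(1). \tag{3}
$$
The position of $S$ in the box is governed by the high-frequency coefficients of the shapes.

**Condition 2.** For some $\alpha>0$ and some $H\times H$ matrix $R$,
$$
2\alpha J^{2\alpha}\sum_{j>J}g_{hj}g_{h'j}\to\kappa R_{hh'}\qquad(J\to\infty;\ h,h'=1,\ldots,H).
$$

We call $R$ *nondegenerate* if $x^{\rm T}Rx>0$ for every $x$ with strictly positive entries. This only excludes exact cancellation between shapes. It holds if $R$ is positive definite, or if $R$ has a single nonzero entry, as when one shape is rougher than the rest. Independent draws $g_h\sim\bigotimes_j\mathcal N(0,\tau_h^2\lambda_j)$ satisfy Condition 2 almost surely, with $\alpha=\beta$ and $R=\mathrm{diag}(\tau_h^2)$.

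## 3. Posterior partition under a spike and Gaussian slab

### 3·1. Shapes no smoother than the slab

Relative to the law of the noise, a curve with mean $f$ has density $\ell_f(x)=\exp(\langle f,x\rangle-\|f\|^2/2)$. Put $p_G=\int\ell_f\,{\rm d}G(f)$ and
$$
\phi_h=\ell_{g_h}/p_{G_0}\quad(h=0,\ldots,H),\qquad\mathcal I=E_0(\phi\phi^{\rm T}),\qquad V=\mathcal I^{-1}.
$$
The functions $\phi_h$ are bounded, positive and linearly independent. Hence $\mathcal I$ is positive definite and has strictly positive entries.

Let $D_s=\mathrm{diag}(s)$ and $\Gamma_{hh'}=\omega_h\omega_{h'}R_{hh'}$, with row and column $0$ of $\Gamma$ equal to zero. Write KL for Kullback–Leibler divergence. For positive definite $V'$ and positive semidefinite $D$, define
$$
\begin{aligned}
A(V',D)&=\int_0^\infty\mathrm{KL}\{\mathcal N(0,V'),\mathcal N(0,V'+u^{-\rho}D)\}\,{\rm d}u,\\
B(V',D)&=\frac12\int_0^\infty\mathrm{tr}\{(V'+u^{-\rho}D)^{-1}\Gamma\}\,u^{-1-2\alpha}\,{\rm d}u .
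\end{aligned}
$$
Set $\Phi=B$ if $\alpha<\beta$, and $\Phi=A+B$ if $\alpha=\beta$. A change of variable shows that $A$ is a constant multiple of the sum of the $(1/\rho)$th powers of the eigenvalues of $V'^{-1}D$, so it is continuous. The function $B$ is decreasing in $D$, finite for positive definite $D$, and lower semicontinuous by Fatou's lemma.

**Theorem 1.** *Under Condition 2 with $\alpha\leqslant\beta$, the distance from $S$ to the set of minimizers of $s\mapsto\Phi(V,D_s)$ over $\mathcal S$ tends to zero a posteriori.*

The term $A$ penalizes prior variance and $B$ penalizes the signal lost by shrinkage. Neither involves $\sigma$, $\theta$ or $\zeta$. For rough shapes only $B$ matters, which has the following consequence.

**Corollary 1.** *Suppose that Condition 2 holds with $\alpha<\beta$ and $R$ nondegenerate. Then, a posteriori,*
$$
\tilde P(\{0\})\to0,\qquad n_0/n\to0,\qquad S_h\to\omega_h^2\quad(h=0,\ldots,H).
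$$

A single slab cluster takes the place of the spike. Because the groups overlap, its atom can absorb some of the signal that the slab smooths out of the abnormal shapes, and the spike cannot.

Since $n^{-1}\sum_i\mathrm{pr}(f_i=0\mid X^{(n)})\to0$, thresholding these probabilities at any fixed positive level flags a proportion of curves tending to one. The posterior expected false discovery proportion then tends to zero, while the actual one tends to $\omega_0$.

Matching the smoothness does not suffice for correct clustering either.

**Corollary 2.** *Suppose that Condition 2 holds with $\alpha=\beta$ and $R=\mathrm{diag}(\tau_1^2,\ldots,\tau_H^2)$, where $0\leqslant\tau_h\leqslant1$. Then, a posteriori, $S_0\to0$ and $S_h\to\tau_h^2\omega_h^2$ for $h\geqslant1$.*

Overstating the variance of the slab by any factor therefore splits the group, and reduces its co-clustering proportion by exactly that factor.

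### 3·2. Shapes smoother than the slab

Corollary 2 with $R=0$ shows that $S_+\to0$ for smoother shapes. The next result gives the exact order.

**Theorem 2.** *Suppose that either*

(i) *Condition 2 holds with $\beta<\alpha<\beta+1/4$ and $R$ nondegenerate, and put $\gamma=2(\alpha-\beta)/(2\alpha+1)$; or*

(ii) *$\sum_{j>J}g_{hj}^2=O(J^{-2\beta-1/2})$ for every $h$, and put $\gamma=1/(4\beta+3)$.*

*Then, for every sequence $M_n\to\infty$,*
$$
\mathrm{pr}\big(M_n^{-1}n^{-\gamma}\leqslant S_+\leqslant M_nn^{-\gamma}\mid X^{(n)}\big)\to1
$$
*in $\mathrm{pr}_0$-probability, and the posterior probability of at least $n^\gamma/M_n$ clusters also tends to one. The same conclusions hold without a spike, that is, when $w_0=\omega_0=0$ and Condition 1 is required only for $q_0=0$.*

The exponent stops increasing at $\alpha=\beta+1/4$. Beyond that point, fragmentation is limited by the prior cost of keeping many atoms close together.

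### 3·3. Hyperpriors on the slab

One might try to learn the slab from the data. Its scale is shared by all groups, however, and a group whose shape calls for a smaller scale is still split.

**Theorem 3.** *Let $\mu=0$ and $\lambda_j=\kappa j^{-1-2\beta}$, where $(\kappa,\beta)$ is independent of the weights and has a positive continuous prior density on $(0,\infty)\times(0,\bar\beta)$, with $\bar\beta<\infty$. Draw the true coefficients independently as $g_{hj}\sim\mathcal N(0,\tau_h^2j^{-1-2\alpha})$, where $0<\alpha<\bar\beta$ and $\tau_1\geqslant\cdots\geqslant\tau_H>0$, and include this draw in $\mathrm{pr}_0$. Then, a posteriori,*
$$
\frac{S_h}{\omega_h^2}-\frac{\tau_h^2}{\tau_1^2}\,\frac{S_1}{\omega_1^2}\to0\qquad(h=1,\ldots,H).
$$
*In particular $S_h\leqslant(\tau_h/\tau_1)^2\omega_h^2+o(1)$, so every group with $\tau_h<\tau_1$ is split.*

## 4. Illustration

### 4·1. A template and one abnormal shape

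Take the cosine basis on $[0,1]$ and a slab centred at the template, with $\beta>1/2$. Suppose that 95% of the curves follow the template and that the rest differ from it by a step $a\mathbb 1(t>t_0)$, where $a\ne0$ and $0<t_0<1$. The coefficient of the step at frequency $j$ is $-2^{1/2}a\sin(\pi jt_0)/(\pi j)$, so Condition 2 holds with $\alpha=1/2$ and $\kappa R=a^2/\pi^2$. By Corollary 1, the estimated proportion of regular curves tends to zero under every model in Proposition 1.

### 4·2. A homogeneous population

Take Brownian motion as the base measure, with no spike. Let all curves have the same continuously differentiable mean, vanishing at the origin. This mean lies in the Cameron–Martin space, so Theorem 2(ii) applies with $\beta=1/2$. The proportion of pairs clustered together is of order $n^{-1/5}$, although its true value is one. This holds for mixtures of finite mixtures as well as for Dirichlet and Pitman–Yor mixtures.

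### 4·3. Scope

The theorems require a slab satisfying (2). They do not apply to a spline basis of fixed size, as used in the data analysis of Canale et al. (2017), or to exponentially decaying eigenvalues. They are also asymptotic: Corollary 1 relies on overlap between groups and may require very large samples when groups are well separated. We do not determine whether the mass of the spike is consistently estimated in the settings of Corollary 2 or Theorems 2 and 3.

Proposition 2 identifies summaries that remain valid. The mass of a small fixed neighbourhood of the template, defined through the first $J_0$ coefficients, converges to $\omega_0$. This supports merging nearby atoms before interpreting them, in the spirit of Guha et al. (2021).

## Appendix

### Notation and basic tools

Positive constants $c$ and $C$ may depend on the prior and on $G_0$. The symbols $O_p$ and $o_p$ refer to $\mathrm{pr}_0$. Let $Z_n$ be the marginal density of the data divided by their true density. For any nonnegative function $T$ of the data and latent variables,
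$$
E_0\{Z_nE(T\mid X^{(n)})\}=E(T). \tag{A1}
$$
By Markov's inequality, the posterior probability of an event $\mathcal E_n$ is therefore $O_p\{\mathrm{pr}(\mathcal E_n)\}/Z_n$. This device goes back to Barron (1988).

Let $\Pi$ be the prior law of $\xi=(\xi_1,\ldots,\xi_k)$ and put $G_\xi=q_0\delta_0+\sum_rq_r\delta_{\xi_r}$. Condition 1 with $\epsilon=1/n$ gives
$$
Z_n\geqslant {\rm e}^{-Ck\log(kn)}\int\prod_{i=1}^n\frac{p_{G_\xi}}{p_{G_0}}(X_i)\,{\rm d}\Pi(\xi). \tag{A2}
$$
For any law $Q$ of $\xi$, Jensen's inequality then yields
$$
E_0(-\log Z_n)\leqslant Ck\log(kn)+\mathrm{KL}(Q,\Pi)+nE_Q\mathrm{KL}(p_{G_0},p_{G_\xi}). \tag{A3}
$$
Since $E_0(\log Z_n)_+\leqslant1$, a bound $a_n\geqslant1$ on the right-hand side implies $(-\log Z_n)_+=O_p(a_n)$.

We use two Gaussian inequalities. Removing the mean of a Gaussian vector can only increase the probability of a centred ball (Anderson, 1955). If $T=\sum_ia_iz_i^2$, with $a_i\geqslant0$ and independent standard normal $z_i$, then
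$$
\mathrm{pr}\{T\leqslant E(T)-x\}\leqslant\exp\Big\{-x^2\Big/\Big(4\sum_ia_i^2\Big)\Big\}\qquad(x>0); \tag{A4}
$$
see Laurent & Massart (2000, Lemma 1).

**Lemma A1.** *Let $(a_r)$ be a finite probability vector, $\bar\eta=\sum_ra_r\eta_r$ and $b=\max_r\|\eta_r\|$. Then $\mathrm{KL}(\ell_g,\sum_ra_r\ell_{g+\eta_r})\leqslant b^2/2$. If $b\leqslant1$, this divergence is also at most*
$$
7\|\bar\eta\|^2+3\sum_{r,r'}a_ra_{r'}\langle\eta_r,\eta_{r'}\rangle^2 .
$$

*Proof.* By translation take $g=0$, and put $p=\sum_ra_r\ell_{\eta_r}$. Jensen's inequality gives $\log p\geqslant\langle\bar\eta,x\rangle-b^2/2$, which proves the first bound.

The divergence is the mean of $p-1-\log p$ under the noise law. Where $p\geqslant{\rm e}^{-1}$, this function is at most ${\rm e}(p-1)^2$. Elsewhere $-\langle\bar\eta,x\rangle>1/2$, and the function is at most $1/2-\langle\bar\eta,x\rangle\leqslant4\langle\bar\eta,x\rangle^2$. Finally, $(p-1)^2$ has mean $\sum a_ra_{r'}(\exp\langle\eta_r,\eta_{r'}\rangle-1)$, and ${\rm e}^y-1\leqslant y+y^2$ for $|y|\leqslant1$. ∎

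Next we define the statistic used in Theorems 1 and 3. For $J\geqslant J_0$, let $\phi^J$ and $\mathcal I_J$ be the analogues of $\phi$ and $\mathcal I$ for the first $J$ coordinates. Then $\phi^J\to\phi$ boundedly and almost surely, so $V_J=\mathcal I_J^{-1}\to V$.

The bounded function $\psi=V_J\phi^J$ has mean equal to the $h$th unit vector $e_h$ when $f_i=g_h$, and $E_0(\psi\psi^{\rm T})=V_J$. Its entries sum to one, because $\omega^{\rm T}\phi^J=1$ and $\mathcal I_J\omega=(1,\ldots,1)^{\rm T}$. Put
$$
Y_j=\frac1n\sum_i\psi(X_i)X_{ij},\qquad\hat V=\frac1n\sum_i\psi(X_i)\psi(X_i)^{\rm T},\qquad u_r=\frac1n\sum_{i\text{ in cluster }r}\psi(X_i),
$$
and let $U=\sum_{r\geqslant1}u_ru_r^{\rm T}$ and $u_+=\sum_{r\geqslant1}u_r$.

Let $\mathcal F$ be generated by the weights, the allocations, and the first $J$ coordinates of all atoms and observations. Under the Bayesian model, independently over $j>J$,
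$$
Y_j\mid\mathcal F\sim\mathcal N(\mu_ju_+,\ \hat V/n+\lambda_jU). \tag{A5}
$$
Under $\mathrm{pr}_0$, given the true labels and the first $J$ coordinates of the data, independently over $j>J$,
$$
Y_j\sim\mathcal N(\Theta m_j,\ \hat V/n),\qquad m_j=(\omega_hg_{hj})_{h=0}^H. \tag{A6}
$$
Here $\Theta$ has columns $(n\omega_h)^{-1}\sum_{i:f_i=g_h}\psi(X_i)$. Thus $\Theta=I+O_p(n^{-1/2})$ and $\hat V=V_J+o_p(1)$.

### Proof of Proposition 1

Let $p_i$ be the stick-breaking weights of the Pitman–Yor process, generated by independent $\mathrm{Be}(1-\sigma,\theta+i\sigma)$ variables (Pitman & Yor, 1997), and put $\bar p_i=1-p_1-\cdots-p_i$. The density of $(p_1,\ldots,p_{k+1})$ is
$$
\bar p_{k+1}^{\,\theta+(k+1)\sigma}\prod_{i=1}^{k+1}\frac{p_i^{-\sigma}\,\bar p_i^{-1}}{\mathrm B(1-\sigma,\theta+i\sigma)}\geqslant c^{k+1}\bar p_{k+1}^{\,\theta+(k+1)\sigma}.
$$
On the box $0\leqslant p_{r+1}-(1-\epsilon)q_r\leqslant\epsilon/(2k+2)$, for $r=0,\ldots,k$, we have $\bar p_{k+1}\geqslant\epsilon/2$. The box therefore has probability at least $\exp\{-Ck\log(k/\epsilon)\}$. The first atom is the spike and the next $k$ come from the slab with probability $E\{\zeta(1-\zeta)^k\}\geqslant c^k$. This proves (i).

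For (ii), require $0\leqslant\zeta-(1-\epsilon/2)q_0\leqslant\epsilon/2$, which has probability at least $\epsilon^C$. If $q_0<1$, apply the box bound, with $\epsilon/2$, to the weights $q_r/(1-q_0)$.

For (iii), require exactly $k$ slab atoms and $\epsilon/(4k)\leqslant w_r-(1-\epsilon)q_r\leqslant\epsilon/(2k)$ for $r\geqslant1$. Then $w_0\geqslant(1-\epsilon)q_0+\epsilon/2$, and the Dirichlet density is at least $\{\epsilon/(4k)\}^{Ck}$ on this box. The same bounds apply without a spike.

### Proof of Proposition 2

In (A3) take $q=\omega$, and let $Q$ be the prior conditioned on $\|\xi_h-g_h\|\leqslant\delta$ for all $h\geqslant1$. Convexity and Lemma A1 bound the last term by $n\delta^2/2$. As $\delta$ is arbitrary, $(-\log Z_n)_+=o_p(n)$. By (A1), events of probability $O({\rm e}^{-cn})$ under the model are negligible a posteriori.

Given the weights and atoms, the pairs formed by an observation and its allocation are independent. Hoeffding's inequality therefore shows that the following differences vanish a posteriori:

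- the difference between $n_0/n$ and $w_0$;
- the difference between the proportion of the $f_i$ in $\mathcal V_h$ and $\tilde P(\mathcal V_h)$;
- for each $t\in\mathbb R^J$, the difference between the empirical characteristic function of the data at $t$ and ${\rm e}^{-|t|^2/2}$ times that of $\tilde P$.

The law of large numbers and Lévy's continuity theorem now give weak convergence of the $J$-dimensional marginal. Each $g_h$ is interior to $\mathcal V_h$, so $\tilde P(\mathcal V_h)\to\omega_h$, and the proposition follows.

We also record that, for fixed $J$,
$$
U-D_S\to0\quad\text{a posteriori}. \tag{A7}
$$
Let $\bar\psi(f)$ be the mean of $\psi(X_i)$ when $f_i=f$. Given the weights and atoms, $(u_r)_{r\geqslant1}$ is an average of independent bounded vectors in a Hilbert space, with mean $\{w_r\bar\psi(\xi_r)\}_{r\geqslant1}$. By the bounded differences inequality, a fixed deviation in norm has probability $O({\rm e}^{-cn})$. The entries of $u_r$ sum to $n_r/n$, so
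$$
\|U-D_S\|\leqslant o(1)+\sum_h\int_{\mathcal V_h}\|\bar\psi\bar\psi^{\rm T}-e_he_h^{\rm T}\|\,{\rm d}\tilde P .
$$
The integrand is bounded, depends on $J$ coordinates, and is continuous and zero at every $g_h$. This proves (A7).

### Proof of Theorem 1

Put $N=(\kappa n)^{1/\rho}$ and $F=N^{\rho-2\alpha}\geqslant N$, and define
$$
\mathcal K_n(V',D)=\sum_j\mathrm{KL}\{\mathcal N(m_j,V'/n),\ \mathcal N(0,V'/n+\lambda_jD)\}.
$$

**Lemma A2.** *If $V'$ and $D$ are positive definite and $V_n'\to V'$, then $\mathcal K_n(V_n',D)/F\to\Phi(V',D)$. The limit is unchanged if finitely many terms are omitted or $m_j$ is replaced by $m_j'=m_j-\mu_j\omega$. Moreover, for $x>0$,*
$$
\sum_j\log(1+xn\lambda_j)\leqslant Cx^{1/\rho}N,\qquad\sum_j\frac{n(|m_j|^2+|m_j'|^2)}{1+n\lambda_j}\leqslant CF. \tag{A8}
$$

*Proof.* The $j$th term of $\mathcal K_n(V',D)$ is
$$
\mathrm{KL}\{\mathcal N(0,V'),\mathcal N(0,V'+n\lambda_jD)\}+\tfrac n2m_j^{\rm T}(V'+n\lambda_jD)^{-1}m_j .
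$$
It is $O(\log n)$ for fixed $j$, and each of its two parts is monotone in $\lambda_j$ and in $V'$. By sandwiching, we may take $V_n'=V'$ and $n\lambda_j=(j/N)^{-\rho}$. The first parts, divided by $N$, form a Riemann sum for $A$, whose integrand is decreasing and integrable.

For the second parts, let $\nu_n(u)=(n/F)\sum_{j>uN}m_jm_j^{\rm T}$. Condition 2 gives $\nu_n(u)\to\Gamma u^{-2\alpha}/(2\alpha)$ and $\|\nu_n(u)\|\leqslant Cu^{-2\alpha}$. The matrix $\Xi(u)=(V'+u^{-\rho}D)^{-1}$ vanishes at zero and satisfies $\|\Xi'(u)\|\leqslant C\min(u^{\rho-1},u^{-\rho-1})$. The second parts, divided by $F$, sum to $\frac12\int\mathrm{tr}(\Xi'\nu_n)\,{\rm d}u$. This tends to $B$ by dominated convergence and integration by parts.

Replacing $m_j$ by $m_j'$ has no effect on the limit, because $\sum_{j>J}\mu_j^2=O(J^{-\rho})$. The first bound in (A8) follows by comparison with an integral, and the second by taking $V'=D=I$. ∎

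**Lemma A3.** *If $s\in\mathcal S$ has positive entries, then $\log Z_n\geqslant-F\{\Phi(V,D_s)+o_p(1)\}$.*

*Proof.* Choose finitely many $q_{hr}>0$ with $\sum_rq_{hr}=\omega_h$ and $\sum_rq_{hr}^2=s_h$, for $h=0,\ldots,H$. Use (A2) with these as slab weights and with no weight on the spike. It suffices to bound $\int{\rm e}^{\Lambda}\,{\rm d}\Pi$ from below, where $\Lambda=\sum_il(X_i)$ and $l=\log(p_{G_\xi}/p_{G_0})$.

Put
$$
\eta_{hr}=\xi_{hr}-g_h,\qquad\Delta^h=\sum_rq_{hr}\eta_{hr},\qquad\eta_{hr}'=\eta_{hr}-q_{hr}\Delta^h/s_h .
$$
Under $\Pi$, the vectors $\Delta_j=(\Delta_j^h)_{h=0}^H$ are independent $\mathcal N(-m_j',\lambda_jD_s)$, and $\eta'$ is independent of $\Delta$. Define
$$
v(x)=\sum_h\phi_h(x)\langle\Delta^h,x-g_h\rangle,\qquad W_{hj}=\sum_i\phi_h(X_i)(X_{ij}-g_{hj}),
$$
so that $\sum_iv(X_i)=\sum_j\Delta_j^{\rm T}W_j$. We shall approximate $\Lambda$ by
$$
\mathcal L=\sum_j\big(\Delta_j^{\rm T}W_j-\tfrac n2\Delta_j^{\rm T}\mathcal I\Delta_j\big).
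$$

For any fixed $\Delta$, we have $E_0v=0$, $E_0v^6\leqslant C\|\Delta\|^6$ and
$$
\Big|E_0v^2-\sum_j\Delta_j^{\rm T}\mathcal I\Delta_j\Big|\leqslant C\|\Delta\|\,\|\Delta_{\leqslant L}\|+\delta_L\|\Delta\|^2, \tag{A9}
$$
where $\Delta_{\leqslant L}$ consists of the first $L$ coordinates and $\delta_L\to0$ as $L\to\infty$. Indeed, the $L^2$ distance from $v$ to $\sum_h\phi_h^L\sum_{j>L}\Delta_j^h\varepsilon_j$ is at most $C\|\Delta_{\leqslant L}\|+o(1)\|\Delta\|$. By independence, the latter variable has second moment $\sum_{j>L}\Delta_j^{\rm T}\mathcal I_L\Delta_j$. In particular, the covariance operator $\Sigma$ of $n^{-1/2}W$ is bounded, and $\mathrm{var}_0(W_j)/n\to\mathcal I$ as $j\to\infty$.

*Step 1: the Gaussian integral.* Let $K_j=V-V(V+n\lambda_jD_s)^{-1}V$, so that $0\leqslant K_j\leqslant C\min(1,n\lambda_j)I$. Write $\mathcal K_n'$ for $\mathcal K_n$ with $m_j'$ in place of $m_j$. Completing the square gives
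$$
\log\int{\rm e}^{\mathcal L}\,{\rm d}\Pi=-\mathcal K_n'(V,D_s)+\frac12\sum_j\Big\{\frac{W_j^{\rm T}K_jW_j}n-\mathrm{tr}(K_j\mathcal I)\Big\}-\sum_jm_j'^{\rm T}(V+n\lambda_jD_s)^{-1}VW_j .
$$
The last sum has mean zero and variance $O(F)$, by (A8). The middle sum has mean $o(N)$.

To bound its variance, write $W$ as a sum over observations. The diagonal terms of the quadratic form contribute $O(N^2/n)$, because the coordinates of each summand have bounded fourth moments. The off-diagonal terms contribute at most $2\,\mathrm{tr}\{(K\Sigma)^2\}=O(N)$, where $K$ is block diagonal with blocks $K_j$. Hence
$$
\log\int{\rm e}^{\mathcal L}\,{\rm d}\Pi=-F\{\Phi(V,D_s)+o_p(1)\}. \tag{A10}
$$
The same formula with $(2W,2n)$ in place of $(W,n)$ shows that $\log\int{\rm e}^{2\mathcal L}\,{\rm d}\Pi=O_p(F)$.

*Step 2: localization.* Let $\epsilon^2=F/n=\kappa N^{-2\alpha}$ and $L=\lceil N^{2/3}\rceil$. For large constants $M$ and $C_1$, put
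$$
\mathcal G=\big\{\|\Delta\|\leqslant M\epsilon,\ \ \|\Delta_{\leqslant L}\|\leqslant\epsilon N^{-1/7},\ \ \max\|\eta_{hr}'\|\leqslant C_1L^{-\alpha}\big\}.
$$
Condition 2 gives $\sum_{j\leqslant L}g_{hj}^2/\lambda_j\leqslant CL^{\rho-2\alpha}$. The first $L$ coordinates of all the $\eta_{hr}$ therefore lie in $[-1/n,1/n]$ with prior probability at least $\exp(-CL\log n-CL^{\rho-2\alpha})$. The remaining coordinates have expected squared norm $O(L^{-2\alpha})$. Since $\eta'$ is a bounded linear function of $\eta$, the last restriction in $\mathcal G$ has prior probability ${\rm e}^{-o(F)}$.

Under the probability measure proportional to ${\rm e}^{\mathcal L}\Pi$, the variable $\eta'$ keeps its prior law and remains independent of $\Delta$. The vector $\Delta_j$ has covariance $\Sigma_j=(n\mathcal I+D_s^{-1}/\lambda_j)^{-1}$ and mean $\Sigma_j(W_j-D_s^{-1}m_j'/\lambda_j)$. Its second moment, averaged over the data, is at most $C(\lambda_j+|m_j'|^2)/(1+n\lambda_j)$.

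These bounds sum to $O(\epsilon^2)$ over all $j$, and to $O(\epsilon^2N^{-1/3})$ over $j\leqslant L$. By Markov's inequality, with $\mathrm{pr}_0$-probability at least $1-C/M^2-o(1)$,
$$
\int_{\mathcal G}{\rm e}^{\mathcal L}\,{\rm d}\Pi\geqslant{\rm e}^{-o(F)}\int{\rm e}^{\mathcal L}\,{\rm d}\Pi. \tag{A11}
$$

*Step 3: the remainder.* Fix $\xi\in\mathcal G$, so that $b=\max\|\eta_{hr}\|=O(\epsilon^{2/3})$. We have
$$
l(x)=\log\sum_{h,r}q_{hr}\phi_h(x)\exp\{\langle\eta_{hr},x-g_h\rangle-\|\eta_{hr}\|^2/2\},\qquad\sum_{h,r}q_{hr}\phi_h(x)=1 .
$$
Put $z=\max|\langle\eta_{hr},x-g_h\rangle|$. Jensen's inequality and Hoeffding's lemma give $-b^2/2\leqslant l-v\leqslant z^2/2$, and also $|l|\leqslant z+b^2/2$. Hence $y=l-v+b^2/2$ is nonnegative with $E_0y^6=O(b^{12})$, while $E_0l^6=O(\epsilon^6)$ and $E_0{\rm e}^{2|l|}=O(1)$.

Expanding the identity $E_0{\rm e}^l=1$ and using (A9), we obtain, uniformly on $\mathcal G$,
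$$
E_0l=-\tfrac12E_0l^2+O(\epsilon^3)=-\tfrac12\sum_j\Delta_j^{\rm T}\mathcal I\Delta_j+o(\epsilon^2).
$$
Thus $\Lambda-\mathcal L=\sum_i\{y(X_i)-E_0y\}+o(F)$. Since ${\rm e}^{-t}\leqslant1-t+t^2/2$ for $t\geqslant0$, Chernoff's bound shows that the last sum is below $-x$ with probability at most $\exp\{-x^2/(2nE_0y^2)\}$. For fixed $\delta>0$ and large $n$, therefore,
$$
\mathrm{pr}_0(\Lambda<\mathcal L-\delta F)\leqslant\exp(-c\delta^2F\epsilon^{-2/3}).
$$

Let $\mathcal B=\{\xi\in\mathcal G:\Lambda<\mathcal L-\delta F\}$. Fubini's theorem gives $-F^{-1}\log\Pi(\mathcal B)\to\infty$ in probability. By the Cauchy–Schwarz inequality and Step 1, $\int_{\mathcal B}{\rm e}^{\mathcal L}\,{\rm d}\Pi$ is negligible relative to the right-hand side of (A11). Finally,
$$
\int{\rm e}^\Lambda\,{\rm d}\Pi\geqslant{\rm e}^{-\delta F}\int_{\mathcal G\setminus\mathcal B}{\rm e}^{\mathcal L}\,{\rm d}\Pi .
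$$
The lemma follows from (A10) and (A11), since $\delta$ and $M$ are arbitrary. ∎

Let $\Phi_*$ be the minimum in Theorem 1. Since $A$ is continuous and $B$ is decreasing, $\Phi_*$ is also the infimum over vectors with positive entries. Lemma A3 gives
$$
\log Z_n\geqslant-F\{\Phi_*+o_p(1)\}. \tag{A12}
$$

For the upper bound, fix $s\in\mathcal S$, $\delta>0$ and a large $J$. Put $D^*=D_s+3\delta I$ and consider the $\mathcal F$-measurable event
$$
\mathcal E=\big\{\max_h|S_h-s_h|<\delta,\ \ \|U-D_S\|\leqslant\delta,\ \ \hat V\geqslant V/2\big\}.
$$
On $\mathcal E$ we have $\delta I\leqslant D^*-U\leqslant5\delta I$. Let $Q_{\mathcal F}$ be the law (A5) of $(Y_j)_{j>J}$, and put
$$
Q_0=\bigotimes_{j>J}\mathcal N(m_j,\hat V/n),\qquad Q_*=\bigotimes_{j>J}\mathcal N(0,\hat V/n+\lambda_jD^*),\qquad T=\frac{{\rm d}Q_0}{{\rm d}Q_*}(Y).
$$
These three laws are equivalent when $\hat V$ is positive definite, and $T$ depends only on the data.

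For positive definite $\Sigma_1$ and $\Sigma_2$,
$$
y^{\rm T}(\Sigma_1+\Sigma_2)^{-1}y\leqslant(y-a)^{\rm T}\Sigma_1^{-1}(y-a)+a^{\rm T}\Sigma_2^{-1}a .
$$
The log density ratio of $\mathcal N(a,\Sigma_1)$ to $\mathcal N(0,\Sigma_1+\Sigma_2)$ is therefore at most $\frac12\log\det(I+\Sigma_1^{-1}\Sigma_2)+\frac12a^{\rm T}\Sigma_2^{-1}a$. Apply this with $a=\mu_ju_+$, $\Sigma_1=\hat V/n+\lambda_jU$ and $\Sigma_2=\lambda_j(D^*-U)$. By (2) and (A8), on $\mathcal E$,
$$
E(T\mid\mathcal F)=\int\frac{{\rm d}Q_{\mathcal F}}{{\rm d}Q_*}\,{\rm d}Q_0\leqslant\exp\{C\delta^{1/\rho}N+O(1)\},
$$
where $C$ depends on neither $\delta$ nor $J$. Applying (A1) to $T\mathbb 1_{\mathcal E}$ yields
$$
Z_n\,\mathrm{pr}(\mathcal E\mid X^{(n)})\leqslant O_p(1)\,T^{-1}\exp(C\delta^{1/\rho}F). \tag{A13}
$$

Under $Q_0$, the variable $\log T$ has mean $\mathcal K_n(\hat V,D^*)+O(\log n)$ and, by (A8), variance $O(F)$. The true conditional law (A6) has divergence $O_p(1)$ from $Q_0$, so events of vanishing $Q_0$-probability also have vanishing true probability. Lemma A2 gives $\log T=F\{\Phi(V_J,D^*)+o_p(1)\}$.

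If $s$ is not a minimizer, lower semicontinuity allows us to choose $\delta$ small and $J$ large so that $\Phi(V_J,D^*)-C\delta^{1/\rho}>\Phi_*$. By (A7), (A12) and (A13), the posterior probability that $S$ lies in the open cube of radius $\delta$ about $s$ then tends to zero.

Finitely many such cubes, together with any open neighbourhood of the minimizers, cover the compact set $\mathcal S$. Since $S$ approaches $\mathcal S$ by Proposition 2, the theorem follows.

### Proof of Corollaries 1 and 2

Let $D^\circ=\mathrm{diag}(\omega_h^2)$ and $a_h(u)=(V+u^{-\rho}D^\circ)^{-1}e_h$. For positive definite matrices, $\Sigma_1^{-1}\geqslant\Sigma_2^{-1}+\Sigma_2^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}$. Hence, for $s\in\mathcal S$,
$$
B(V,D_s)-B(V,D^\circ)\geqslant\frac12\sum_{h=0}^H(\omega_h^2-s_h)\int_0^\infty a_h(u)^{\rm T}\Gamma a_h(u)\,u^{-\rho-1-2\alpha}\,{\rm d}u .
$$
As $u\to\infty$, $a_h(u)$ tends to $\mathcal Ie_h$, whose entries are strictly positive. Nondegeneracy makes every integral positive, including the one for $h=0$. The unique minimizer is therefore $(\omega_0^2,\ldots,\omega_H^2)$. Corollary 1 follows from Theorem 1, (3) and Proposition 2.

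When $\alpha=\beta$, the function $\Phi(V,D_s)$ differs by a finite constant from
$$
\int_0^\infty\mathrm{KL}\{\mathcal N(0,V+u^{-\rho}\Gamma),\ \mathcal N(0,V+u^{-\rho}D_s)\}\,{\rm d}u .
$$
This integral vanishes exactly when $D_s=\Gamma$, which is feasible under the assumptions of Corollary 2.

### Proof of Theorem 2

In case (ii) set $\alpha=\beta+1/4$. In both cases $\sum_{j>J}g_{hj}^2\leqslant CJ^{-2\alpha}$. Now put $F=\lceil n^{1/(2\alpha+1)}\rceil$ and $k=\lceil F^{2(\alpha-\beta)}\rceil$. Then $k\asymp n^\gamma$, $n\asymp kF^\rho$ and $k^2\leqslant CF$, with $k^2\asymp F$ in case (ii).

*Step 1: the marginal likelihood.* In (A3), give weight $\omega_0$ to the spike and represent each $g_h$, for $h\geqslant1$, by $k$ atoms of weight $\omega_h/k$. Under $Q$, the $j$th coordinates of these $k$ atoms form a Gaussian vector, independently over $h$ and $j$. Each entry has mean $g_{hj}$ if $j\leqslant F$ and $\mu_j$ otherwise. The variance is $\min(\lambda_j,F^{-\rho})$ along the constant direction and $v_j=\min\{\lambda_j,(F/k)^{-\rho}\}$ along all orthogonal directions. Each group contributes to $\mathrm{KL}(Q,\Pi)$ at most
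$$
\frac k2\sum_{j\leqslant F}\frac{(g_{hj}-\mu_j)^2}{\lambda_j}+\frac12\sum_j\log_+(\lambda_jF^\rho)+\frac k2\sum_j\log(\lambda_j/v_j)\leqslant C(kF^{\rho-2\alpha}+F)\leqslant CF .
$$

Fix $h$ and put $\eta_r=\xi_{hr}-g_h$. Their average satisfies
$$
E_Q\|\bar\eta\|^2\leqslant C(F^{-2\alpha}+F^{-2\beta}/k)\leqslant CF^{-2\alpha}.
$$
The double sum in Lemma A1 is the squared Hilbert–Schmidt norm of $k^{-1}\sum_r\eta_r\otimes\eta_r$. This operator equals $\bar\eta\otimes\bar\eta$ plus a term distributed as the sample covariance of $k$ independent $\bigotimes_j\mathcal N(0,v_j)$ vectors. That term is dominated by the uncentred second moment of those vectors, so its expected squared norm is at most
$$
\sum_jv_j^2+\frac3k\Big(\sum_jv_j\Big)^2\leqslant\frac Ck(F/k)^{-4\beta}\leqslant CF^{-2\alpha}.
$$

Also $E_Q\|\eta_r\|^2\leqslant CF^{-\beta}$. Gaussian moment bounds then give $E_Q\{b^2\mathbb 1(b>1)\}\leqslant C_pkF^{-\beta p}$ for every $p\geqslant1$, where $b=\max_r\|\eta_r\|$. Convexity and Lemma A1 yield $E_Q\mathrm{KL}(p_{G_0},p_{G_\xi})\leqslant CF^{-2\alpha}$. Hence $(-\log Z_n)_+=O_p(F)$.

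By (A1), it now suffices to treat each of the events $\{S_+\geqslant M/k\}$ and $\{S_+\leqslant1/(Mk)\}$ as follows. We find a data event of $\mathrm{pr}_0$-probability tending to one whose intersection with it has model probability at most ${\rm e}^{-xF}$, where $x$ can be made arbitrarily large by increasing $M$. Below, $t$ is a large fixed integer, $M$ is chosen after $t$, and $c$ does not depend on $t$.

Given the allocations, the sample means $\bar X_j$ are independent under the model, with
$$
n^{1/2}\bar X_j\sim\mathcal N\{n^{1/2}(1-n_0/n)\mu_j,\ 1+n\lambda_jS_+\}.
$$
Put $T_L=n\sum_{L<j\leqslant2L}\bar X_j^2$.

*Step 2: the upper bound on $S_+$.* Take $L=tF$. Under $\mathrm{pr}_0$, $T_L\leqslant2\chi_L^2+CnL^{-2\alpha}$, so $T_L\leqslant3L$ with probability tending to one. If $S_+\geqslant M/k$, all the variances in the block exceed $cMt^{-\rho}\geqslant48$. By Anderson's inequality and (A4), the conditional model probability of $T_L\leqslant3L$ is then at most $\mathrm{pr}(\chi_L^2\leqslant L/16)\leqslant{\rm e}^{-tF/5}$.

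*Step 3: the lower bound in case* (i). Take $L=\lceil F/t\rceil$. Condition 2 and nondegeneracy give $T_L\geqslant ct^{2\alpha}F$ with $\mathrm{pr}_0$-probability tending to one. If $S_+\leqslant1/(Mk)$, all the variances in the block are at most $2$, and the squared means sum to $O(nL^{-\rho})=o(F)$. Thus $T_L$ is stochastically bounded by $4\chi_L^2+o(F)$. Since $\mathrm{pr}(\chi_L^2\geqslant y)\leqslant2^{L/2}{\rm e}^{-y/4}$, the conditional model probability of the data event is at most $\exp(-ct^{2\alpha}F)$, with a smaller $c$.

*Step 4: the lower bound in case* (ii). By (3), we may assume that $n-n_0\geqslant an$, where $a=(1-\omega_0)/2$; without a spike this is automatic. Take $L=\lceil k/t\rceil$, $\lambda=\min_{L<j\leqslant2L}\lambda_j$ and
$$
T=\sum_{i=1}^n\sum_{L<j\leqslant2L}X_{ij}^2 .
$$
Under $\mathrm{pr}_0$,
$$
T=nL+O(nL^{-2\alpha})+O_p\{(nL)^{1/2}\}=nL+o_p(nL\lambda).
$$

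Under the model, given the allocations, the covariance matrix of $(X_{ij})_{i\leqslant n}$ has one eigenvalue $1+n_r\lambda_j$ for each slab cluster, and its other eigenvalues equal one. Removing the means and replacing $\lambda_j$ by $\lambda$ makes $T$ stochastically smaller. The resulting weighted chi-squared sum has mean at least $nL(1+a\lambda)$, and its squared weights sum to at most $2L(n+\lambda^2n^2S_+)$.

By (A4), when $S_+\leqslant1/(Mk)$ the conditional probability that $T\leqslant nL(1+a\lambda/2)$ is at most
$$
\exp\{-c\min(nL\lambda^2,\ L/S_+)\}\leqslant\exp\{-cF\min(t^{4\beta+1},\ M/t)\}.
$$

This proves both bounds on $S_+$. By the Cauchy–Schwarz inequality, the number of slab clusters is at least $(1-n_0/n)^2/S_+$, which together with (3) gives the remaining assertion. Every step also applies when $w_0=\omega_0=0$.

### Proof of Theorem 3

Take $J=J_0$ and condition on the first $J$ coordinates of the true shapes, which are almost surely distinct. The function $\psi$ is then fixed. Define $Z_n$ relative to the law of the data with the remaining true coordinates integrated out, so that (A1) still holds. Put $N=\lceil n^{1/(2\alpha+1)}\rceil$, $L=\lceil N^{2/3}\rceil$ and $\lambda_j^0=\tau_1^2j^{-1-2\alpha}$.

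We first show that $E_0(-\log Z_n)=o(N)$. For each $h\geqslant1$, choose a finite probability vector $(a_{hr})_r$ with $\sum_ra_{hr}^2=\tau_h^2/\tau_1^2$. Write the corresponding atoms as $\xi_{hrj}=\lambda_j^{1/2}y_{hrj}$, where the $y_{hrj}$ are standard normal under the prior. Couple the model parameters with the true shapes as follows.

- Condition $(\kappa,\beta)$ to lie within $1/n$ of $(\tau_1^2,\alpha)$.
- Condition the weights on the event in Condition 1, with $\epsilon=1/n$, spike weight $\omega_0$ and slab weights $\omega_ha_{hr}$.
- For $j\leqslant L$, given $g_{hj}$, draw $y_{hrj}\sim\mathcal N\{g_{hj}/(\lambda_j^0)^{1/2},1/n\}$.
- For $j>L$, draw standard normal $y_{hrj}$ and set $g_{hj}=(\lambda_j^0)^{1/2}\sum_ra_{hr}y_{hrj}$.

The shapes have the required law. By convexity, the law of the model parameters has divergence $O(L\log n)$ from the prior. With $\eta_{hr}=\xi_{hr}-g_h$, the mean of $\|\sum_ra_{hr}\eta_{hr}\|^2$ is $O(1/n)$ and that of $\max_r\|\eta_{hr}\|^4$ is $O(L^{-4\alpha})$. The two bounds of Lemma A1 combine to give $7\|\bar\eta\|^2+3b^4$ for every $b$. The chain rule and convexity of the divergence therefore yield
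$$
E_0(-\log Z_n)\leqslant C(L\log n+nL^{-4\alpha})=o(N).
$$
Consequently, events of model probability $O({\rm e}^{-cN})$ are negligible a posteriori. The proofs of Proposition 2, for the first $J$ coordinates, and of (A7) remain valid.

Let $T_h=(n/N)\sum_{N<j\leqslant2N}Y_{hj}^2$. By (A6),
$$
T_h-\hat V_{hh}\to d\,\omega_h^2\tau_h^2,\qquad d=\int_1^2u^{-1-2\alpha}\,{\rm d}u,
$$
in $\mathrm{pr}_0$-probability. Under the model, given $\mathcal F$ and $(\kappa,\beta)$, equation (A5) makes $T_h$ a weighted chi-squared sum with mean $\hat V_{hh}+\bar\lambda U_{hh}$, where $\bar\lambda=(n/N)\sum_{N<j\leqslant2N}\lambda_j$. Its $N$ weights are within a factor $2^{1+2\bar\beta}$ of each other. Any fixed relative deviation from the mean thus has probability at most $2{\rm e}^{-cN}$, uniformly in the conditioning variables.

It follows that $\bar\lambda U_{hh}\to d\,\omega_h^2\tau_h^2$ a posteriori for every $h\geqslant1$. Hence $U_{hh}/U_{11}\to\omega_h^2\tau_h^2/(\omega_1^2\tau_1^2)$. Since $U$ is bounded, (A7) gives the first assertion, and Proposition 2 gives the second.
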